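# Multiagent Value Iteration at the Rate of Standard Value Iteration: The Exact Cost of Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider infinite horizon dynamic programming problems in which the control is chosen by $m$ agents, each with at most $s$ choices. Agent-by-agent value iteration avoids comparing all $s^m$ controls, but it may need as many iterations as there are states. We give an algorithm that finds a stationary $\epsilon$-agent-by-agent optimal policy in $O(\log(1/\epsilon))$ iterations, on any state space and for any monotone Bellman operator with contraction modulus $\alpha$. It minimizes over groups of agents whose size is halved at each iteration. Its work per state is $(ms)^{O(\epsilon^{-\kappa})}$, where

$$\kappa=\frac{\ln 2}{\ln\big(2/(1+\alpha)\big)}.$$

It can also be run on-line from a simulator, in time polynomial in $m$ and independent of the number of states. We prove that $\kappa$ is exactly optimal, already for minimax control, among all methods whose lookahead is bounded independently of the number of states. For Markovian decision problems we prove that the exponent of $ms$ must be exponential in the square root of the horizon. If the agents may toss one shared coin at each stage, an exponent linear in $1/\epsilon$ and quadratic in the horizon suffices.

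## 1. Problem Formulation and Main Result

We study dynamic programming (DP) problems with a control $u=(u_1,\ldots,u_m)$, where $m>1$ and each component takes at most $s$ values. Standard value iteration (VI) compares up to $s^m$ Q-factors at each state. In return, the number of iterations it needs for a given accuracy does not depend on the number of states.

Bertsekas [Ber20], following his work on multiagent rollout [Ber19], proposed to minimize over one component at a time. He proved convergence to an agent-by-agent optimal policy, under a uniqueness assumption and a condition on the starting point. His geometric rate applies only after the policy has stopped changing, and this can take a long time.

**Example 1.1.** Take two agents with binary choices, discount factor $\alpha$, and states $0,\ldots,n$. At state $0$ the process terminates with cost $-1$. At a state $x\ge1$, the controls $(0,0)$, $(0,1)$, $(1,1)$ terminate with costs $0$, $1$, $-1$, and the control $(1,0)$ moves to $x-1$ with cost $\alpha/2$.

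Start the algorithm of [Ber20] from the policy $(0,0)$ and its cost function. Iteration $k$ changes the control only at state $k$, where it becomes $(1,1)$. After $k<n$ iterations, agent 1 can still gain $\alpha/2$ at state $k+1$.

In multiagent problems the number of states is itself typically exponential in $m$. Moreover, the number of iterations is the depth of the lookahead needed to compute a single control on-line. We therefore ask whether one can have both work polynomial in $m$ and an iteration count independent of the state space, and at what price.

### *The Contractive Model*

We use the abstract framework of [Ber18], [Ber20]. The state space $X$ is arbitrary. At state $x$, the control lies in a nonempty set $U(x)$, which need not be a Cartesian product. We are given a real-valued mapping $H(x,u,J)$, where $J$ is a bounded function on $X$. For a policy $\mu$, with $\mu(x)\in U(x)$, we write $(T_\mu J)(x)=H(x,\mu(x),J)$.

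**Assumption 1.1: (Monotonicity, Contraction, and Scale)** For some $\alpha\in(0,1)$ and all $x$, $u\in U(x)$, $J$, $J'$:

(a) $J\le J'$ implies $H(x,u,J)\le H(x,u,J')$.

(b) $|H(x,u,J)-H(x,u,J')|\le\alpha\|J-J'\|$, where $\|\cdot\|$ is the sup-norm.

(c) $|H(x,u,0)|\le1$.

A contraction in a sup-norm with weights $v(x)$ is brought to this form by using $H(x,u,vJ)/v(x)$ and scaling the costs. The cost function $J_\mu$ is the fixed point of $T_\mu$. For a constant $\delta\ge0$, we have

$$T_\mu J\le J+\delta\ \Rightarrow\ J_\mu\le J+\frac{\delta}{1-\alpha},\qquad T_\mu J\ge J-\delta\ \Rightarrow\ J_\mu\ge J-\frac{\delta}{1-\alpha}.\tag{1.1}$$

Indeed, in the first case $T_\mu$ does not increase the function $J+\delta/(1-\alpha)$, and we iterate. The second case is symmetric.

Two special cases will be used. They are the discounted Markovian decision problem (MDP) and the minimax control problem, given respectively by

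$$H(x,u,J)=\sum_y p_{xy}(u)\big(g(x,u,y)+\alpha J(y)\big),\qquad H(x,u,J)=\max_{y\in Y(x,u)}\big(g(x,u,y)+\alpha J(y)\big),$$

with $|g|\le1$.

Let $d(u,u')$ be the number of components in which $u$ and $u'$ differ. We call a policy $\nu$ a *neighbor* of $\mu$ if $d(\nu(x),\mu(x))\le1$ for all $x$.

**Definition 1.1: (Approximate Agent-by-Agent Optimality)** A policy $\mu$ is *$\epsilon$-agent-by-agent optimal* if $J_\mu\le J_\nu+\epsilon$ for every policy $\nu$ that differs from $\mu$ only in the component of one agent.

For $\epsilon=0$ this is the notion of [Ber20]. In the language of games, $\mu$ is a pure stationary $\epsilon$-Markov perfect equilibrium. Henceforth $0<\epsilon<1$.

### *The Main Result*

For the lower bounds we consider finite MDP and minimax problems whose states are positive integers, and in which all $s^m$ controls are available at every state. The *data* of a state are its transitions and costs under all controls.

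**Definition 1.2: (Methods with Bounded Lookahead)** An *$(N,q)$-method* computes a control $\mu(x)$ from a problem and a state $x$, subject to two restrictions:

(a) It uses only the data of states reachable from $x$ in fewer than $N$ transitions.

(b) At $x$ itself, it reads the costs $g(x,u,\cdot)$ of at most $q$ controls $u$, chosen adaptively.

The method is *correct* for a class of problems if $\mu$ is $\epsilon$-agent-by-agent optimal for each of them.

All other reading and computation is free. The definition covers any algorithm that makes $N$ synchronous sweeps and examines $q$ controls per state in total. It also covers any on-line planner that explores a bounded number of transitions forward from $x$.

Let $r^*(\alpha,\epsilon)$ be the infimum of the numbers $r$ with the following property: for some constant $c$ and all $m,s$, there is a correct method for minimax problems with $q\le c\,(ms)^r$ and some finite $N$. Informally, $r^*$ is the number of agents whose choices must be searched jointly. Define

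$$\beta=\frac{1+\alpha}{2},\qquad \kappa=\frac{\ln2}{\ln(1/\beta)}.$$

**Proposition 1.1: (The Exact Exponent)** We have

$$\left(\frac{\alpha(1-\alpha)}{20\,\epsilon}\right)^{\kappa}-2\ \le\ r^*(\alpha,\epsilon)\ \le\ \left(\frac{2}{(1-\alpha)\,\epsilon}\right)^{\kappa}.$$

Thus $r^*=\Theta(\epsilon^{-\kappa})$ for every fixed $\alpha$. The upper bound is attained by a VI algorithm that applies to every problem satisfying Assumption 1.1 and makes at most $\big\lceil\frac{2}{1-\alpha}\ln\frac{2}{(1-\alpha)\epsilon}\big\rceil$ iterations.

We always have $\kappa>1$. For example, $\kappa\approx2.41$ at $\alpha=1/2$, and $\kappa\sim2\ln2/(1-\alpha)$ as $\alpha\to1$. The upper bound is proved in Sections 2 and 3, and the lower bound in Section 4. Section 5 treats MDP, and Section 6 treats randomized policies.

On-line planning in time independent of the number of states originates with the sparse sampling method of Kearns, Mansour, and Ng [KMN02], whose recursion we use. Kearns, Mansour, and Singh [KMS00] extended it to finite horizon games, with nonstationary policies and work exponential in the number of players. For cooperative games, Song, Mei, and Bai [SMB21] and Ding et al. [DWZ22] avoid the exponential dependence on $m$. Their guarantees concern an initial state or distribution, whereas Definition 1.1 concerns every state. For general-sum games, Daskalakis, Golowich, and Zhang [DGZ23] showed that stationary equilibria are PPAD-hard even at constant accuracy and discount factor.

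Minimization over subsets of agents is suggested in [Ber20], as a randomized device for reaching an optimal policy. Our use of it is closest in spirit to the distributed algorithm of Balliu et al. [BBA25] for potential problems on graphs. They prevent long chains of corrections by making multi-node improvements, more aggressively in early phases than in later ones, and obtain a polylogarithmic number of rounds in bounded-degree graphs. The shrinking tolerance is in the tradition of cost scaling [GoT90]. We know of no earlier state-independent rate for stationary agent-by-agent optimality with work polynomial in $m$.

## 2. Value Iteration with Shrinking Groups of Agents

For $u\in U(x)$, let

$$B(x,u,r)=\{u'\in U(x)\mid d(u,u')\le r\}.$$

This set has at most $(ms)^r$ elements. We allow approximate Q-factors $\tilde H(x,u,J^k)$, with error at most $\xi\ge0$. Fix the number of iterations $K$, and set

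$$\delta_0=1,\qquad\delta_{k+1}=\beta\delta_k+\xi.$$

The algorithm starts with $J^0=0$ and a default control $\mu^0(x)$ at each state. At iteration $k=0,\ldots,K-1$, it finds for every $x$ a control

$$\hat u\in\arg\min_{u\in B(x,\,\mu^k(x),\,2^{K-k-1})}\tilde H(x,u,J^k),\tag{2.1}$$

and sets

$$\big(\mu^{k+1}(x),J^{k+1}(x)\big)=\begin{cases}\big(\hat u,\ J^k(x)-\delta_k/2\big)&\text{if }\tilde H(x,\hat u,J^k)<J^k(x),\\[2pt] \big(\mu^k(x),\ J^k(x)+\delta_k/2\big)&\text{otherwise.}\end{cases}\tag{2.2}$$

The group size in Eq. (2.1) is halved at each iteration, and the last iteration considers single agents. The value $J^{k+1}(x)$ is deliberately not set to the minimal Q-factor. Moving it by a prescribed amount prevents a discovery at one state from causing an equally large change at its predecessors, as happens in Example 1.1.

## 3. Convergence Rate and On-Line Implementation

**Proposition 3.1: (Geometric Rate and Error Bound)** Under Assumption 1.1, the policy $\mu^K$ generated by Eqs. (2.1)-(2.2) satisfies, for every neighbor $\nu$,

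$$J_{\mu^K}\le J_\nu+\frac{2\beta^K}{1-\alpha}+\frac{4\xi}{(1-\alpha)^2}.$$

**Proof:** We show by induction that for all $x$ and $k\le K$,

$$H(x,\mu^k(x),J^k)\le J^k(x)+\delta_k,\tag{3.1}$$

$$H(x,u,J^k)\ge J^k(x)-\delta_k,\qquad u\in B(x,\mu^k(x),2^{K-k}).\tag{3.2}$$

For $k=0$ this is Assumption 1.1(c). Assume it for $k$, and let $u\in B(x,\mu^{k+1}(x),2^{K-k-1})$. We claim that

$$H(x,\mu^{k+1}(x),J^k)\le J^{k+1}(x)+\frac{\delta_k}{2}+\xi,\qquad H(x,u,J^k)\ge J^{k+1}(x)-\frac{\delta_k}{2}-\xi.$$

In the first case of Eq. (2.2), the left inequality follows from the test. The right one follows from Eq. (3.2), since $d(u,\mu^k(x))\le2^{K-k}$ by the triangle inequality. In the second case, the left inequality follows from Eq. (3.1), and the right one from the failure of the test.

Since $\|J^{k+1}-J^k\|=\delta_k/2$, replacing $J^k$ by $J^{k+1}$ inside $H$ changes it by at most $\alpha\delta_k/2$. The total error is $\beta\delta_k+\xi=\delta_{k+1}$, which completes the induction.

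For $k=K$ we obtain $T_{\mu^K}J^K\le J^K+\delta_K$ and $T_\nu J^K\ge J^K-\delta_K$. By Eq. (1.1), $J_{\mu^K}\le J_\nu+2\delta_K/(1-\alpha)$. Finally, $\delta_K\le\beta^K+2\xi/(1-\alpha)$. **Q.E.D.**

Take $\xi=0$ and the smallest $K$ with $2\beta^K\le(1-\alpha)\epsilon$. Since $\beta^{-\kappa}=2$, the largest group size satisfies

$$2^{K-1}<\left(\frac{2}{(1-\alpha)\epsilon}\right)^\kappa.$$

The algorithm is a $(K,q)$-method with $q\le2(ms)^{2^{K-1}}$, and $\ln(1/\beta)\ge(1-\alpha)/2$. This proves the upper bound and the iteration count in Prop. 1.1.

### *On-Line Implementation*

The pair $(\mu^{k+1}(x),J^{k+1}(x))$ can be computed recursively from the pairs of iteration $k$ at $x$ and at the successors under the controls in Eq. (2.1). Suppose that each Q-factor involves at most $n$ transitions. If $C_k$ bounds the number of transitions examined for one pair of iteration $k$, then

$$1+C_{k+1}\le\Big(1+n\,(ms)^{2^{K-k-1}}\Big)(1+C_k),\qquad C_0=0.$$

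Hence $\mu^K(x)$ is obtained by examining at most

$$(2n)^K(ms)^{2^K}\tag{3.3}$$

transitions.

For an MDP with a finite or countable state space, we may let $\tilde H(x,u,J^k)$ be an average over $n$ simulated transitions. The samples for distinct triples $(k,x,u)$ are independent. They are reused whenever a triple recurs, so that all calls compute the same stationary policy.

**Proposition 3.2: (Simulation-Based Implementation)** Fix $\alpha$ and $\epsilon$, and let $K$ be the smallest integer with $8\beta^K\le(1-\alpha)\epsilon$. For $\rho\in(0,1)$, a sample size $n=O(\log(ms/\rho))$ suffices for the following to hold. For each state $x$, with probability at least $1-\rho$, we have $J_{\mu^K}(x)\le J_\nu(x)+\epsilon$ for all neighbors $\nu$ of $\mu^K$. The number of simulator calls per control is bounded by Eq. (3.3).

**Proof:** Use $\xi=(1-\alpha)^2\epsilon/16$, so that $2\delta_K/(1-\alpha)\le\epsilon/2$. Let $c=1+\sum_{k<K}\delta_k$, so that $1+2\|J^k\|\le c$ for all $k\le K$. Let $M=(ms)^{2^K}$.

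Call a state *bad* if one of its estimates has error greater than $\xi$. Conditioning on the earlier iterations and using Hoeffding's inequality, we see that each state is bad with probability at most

$$p=2KM\exp\big(-n\xi^2/(2c^2)\big).$$

The induction in Prop. 3.1 used the other states only through $\|J^{k+1}-J^k\|=\delta_k/2$, which always holds. Thus Eqs. (3.1)-(3.2) hold at every state that is not bad.

At each state $y$, the policy $\mu^K$ and its neighbors use controls from the nonrandom set $B(y,\mu^0(y),2^K)$. Let $\bar P$ be the matrix whose $(y,y')$ entry is the sum of $p_{yy'}(u)$ over this set. Its row sums are at most $M$. Choose $h$ with $c\alpha^h/(1-\alpha)\le\epsilon/8$, and put

$$Z=\sum_{t<h}\ \sum_{y\text{ bad}}(\bar P^t)_{xy}.$$

Then $E\{Z\}\le hM^hp$. By Markov's inequality, $cZ\le\epsilon/8$ with probability at least $1-\rho$, for some $n=O(\log(ms/\rho))$.

Fix such a sample, and let $\pi$ be $\mu^K$ or a neighbor. Along the trajectory of $\pi$ from $x$, the expected number of visits to bad states before time $h$ is at most $Z$. In the identity

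$$J_\pi(x)-J^K(x)=\sum_{t\ge0}\alpha^tE\big\{(T_\pi J^K-J^K)(x_t)\big\},$$

bad states therefore contribute at most $\epsilon/4$ in absolute value. Applying Eqs. (3.1)-(3.2) at the other states gives $J_{\mu^K}(x)-J_\nu(x)\le\epsilon/2+\epsilon/2$. **Q.E.D.**

## 4. A Matching Lower Bound

We now show that the factor $\beta$ for each halving of the group size cannot be improved by any method.

**Proposition 4.1: (Lower Bound for Minimax Problems)** Assume that

$$m+1\le\left(\frac{\alpha(1-\alpha)}{20\,\epsilon}\right)^\kappa.\tag{4.1}$$

Let $D=\lceil1/(4\epsilon)\rceil+1$ and $s=AD$, where $A$ is a positive integer. Every correct $(N,q)$-method for minimax problems has $q\ge A^m-1$, regardless of $N$.

Letting $A\to\infty$ gives $r^*\ge m$, and hence the lower bound in Prop. 1.1.

The proof builds the hard problem from the method's own behavior. As a problem is revealed to increasing depth, the cost of the method's policy is confined to shrinking intervals. The next lemma shows that the Q-factors can follow these intervals, using only a fraction $\alpha$ of their length, in such a way that no acceptable control has a Q-factor in the last one.

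**Lemma 4.1: (Following a Sequence of Intervals)** Let $I_t=[c_t,c'_t]$, $t=t_0,\ldots,\bar t$, be nested intervals with $|I_{t_0}|>0$ and

$$(m+1)\big(|I_{\bar t}|/|I_{t_0}|\big)^\kappa\le1.$$

There are numbers $f_t(i)\in I_{t_0}$, $i=1,\ldots,m$, with $f_t$ depending only on $I_{t_0},\ldots,I_t$, such that $f=f_{\bar t}$ has the following properties:

(a) $f_t(i)\le f(i)\le f_t(i)+\alpha|I_t|$ for all $t$ and $i$.

(b) For each $i\ge2$, either $f(i-1)\le c_{\bar t}$ and $c_{\bar t}>c_{t_0}$, or $f(i)\ge c'_{\bar t}$ and $c'_{\bar t}<c'_{t_0}$.

**Proof:** Let

$$\phi(y)=|I_{t_0}|\left(\frac{y}{m+1}\right)^{1/\kappa}.$$

This function is increasing and concave, with $\phi(0)=0$ and $\phi(y/2)=\beta\phi(y)$.

Pass continuously from each interval to the next, first raising the left end and then lowering the right end. Alongside the current interval $[c,c']$, maintain an interval $[p,p']$, initially $[0,m+1]$, with

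$$c'-c=\phi(p'-p).$$

We raise $p$ when $c$ moves, and lower $p'$ when $c'$ moves. To each integer $i\in[p,p']$, assign the interval with ends

$$\underline f(i)=c'-\phi(p'-i),\qquad \overline f(i)=c+\phi(i-p).$$

Its length is $\phi(i-p)+\phi(p'-i)-\phi(p'-p)$. By concavity, this lies between $0$ and $(2\beta-1)(c'-c)=\alpha(c'-c)$.

The assigned intervals are nested. While $c$ moves, $\underline f(i)$ is constant, and

$$\overline f(i)=c'-\big[\phi(p'-p)-\phi(i-p)\big]$$

is nonincreasing by concavity. Symmetrically, while $c'$ moves, $\overline f(i)$ is constant and $\underline f(i)$ is nondecreasing. When $p=i$, both ends equal $c$, and when $p'=i$, both equal $c'$. If $i$ leaves $[p,p']$, we freeze its interval at that point.

Let $f_t(i)$ be the value of $\underline f(i)$ when $I_t$ is reached. Property (a) follows. At the end $p'-p\le1$, so each $i\ge2$ satisfies $i-1<p$ or $i\ge p'$. In the first case, $c$ has moved and $f(i-1)\le c_{\bar t}$. In the second, $p'<m+1$, so $c'$ has moved, and $f(i)\ge c'_{\bar t}$. **Q.E.D.**

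**Proof of Prop. 4.1:** Suppose that a correct method has $q<A^m-1$. Note that Eq. (4.1) implies $\epsilon<1/80$. Write $F(P,y)$ for the cost at state $y$ of the policy that the method produces in problem $P$. It depends only on the part of $P$ reachable from $y$.

*Step 1: Switches.* Two problems *agree to depth $t$ at $y$* if they have the same data at all states reachable from $y$ in fewer than $t$ transitions. If $t\ge N$, the two policies then coincide for the first $t-N$ stages from $y$, so the two costs differ by at most $2\alpha^{t-N}/(1-\alpha)$. Fix $\bar t\ge N$ for which this is less than $\epsilon$.

A *switch of depth $t$ and size $w\ge0$* is a pair of problems $P^-,P^+$ that agree to depth $t$ at a state $y$ and satisfy

$$F(P^-,y)\le b,\qquad F(P^+,y)\ge b+w,$$

where $b$ and $b+w$ are multiples of $\epsilon$ in $[0,1]$. We refer to $P^-$ and $P^+$ as its *down* and *up* settings.

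For $t\le\bar t$, consider the largest size of a switch of depth $t$ that uses only states numbered $n$ or higher. It is nonincreasing in $n$ and takes finitely many values. Hence it equals a constant $w_t$ for all $n\ge n_0$, for some $n_0$. From now on we use only states numbered $n_0$ or higher. Two facts follow:

(i) There are arbitrarily many switches of depth $t$ and size $w_t$ on disjoint sets of states.

(ii) If two problems agree to depth $t$ at $y$, their costs at $y$, projected on $[0,1]$, differ by less than $w_t+2\epsilon$.

We have $w_{\bar t}=0$. An absorbing state with cost $0$ or $1$ per stage shows that $w_0>1-\epsilon$. Let $t_0<\bar t$ be the last depth with $w_{t_0}\ge1/4$.

*Step 2: A new initial state.* Write the choice of agent $\ell$ as a pair $(k_\ell,j_\ell)$, with $k_\ell\in\{1,\ldots,A\}$ and $j_\ell\in\{0,\ldots,D-1\}$. The *key* of a control is $(k_1,\ldots,k_m)$, and its *index* is $j_1+\cdots+j_m \bmod D$. A single agent can change its own key coordinate and, at the same time, set the index to any value.

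Introduce a new state $x_0$ with no incoming transitions. A control with index $j$ has *level* $h_j=1/2+j\epsilon$. Its successors at $x_0$ are:

- a cost-free absorbing state, reached at cost $h_j$;
- for each $t=t_0,\ldots,\bar t-1$, the state $y$ of a switch of depth $t$ and size $w_t$, reached at cost $h_j-\alpha b$.

All the switches are disjoint. For a given setting of them, let $\mu$ be the method's policy, and write

$$Q(u)=H(x_0,u,J_\mu),\qquad z=J_\mu(x_0).$$

Then $Q(u)\ge h_j$, with equality if all switches of $u$ are down. If its switch of depth $t$ is up, then $Q(u)\ge h_j+\alpha w_t$. Since $x_0$ is never revisited, correctness implies

$$z=Q(\mu(x_0))\le Q(u)+\epsilon\qquad\text{whenever }d(u,\mu(x_0))\le1.\tag{4.2}$$

*Step 3: A hidden key.* With all switches down, the method reads at most $q$ controls at $x_0$ and outputs one. Some key $k^*$ belongs to none of these controls. Lower by $1/2$ all costs at $x_0$ of the controls with key $k^*$, and keep their switches down from now on. All costs remain in $[-1,1]$.

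With all switches down the method behaves as before, so Eq. (4.2) gives $1/2\le z\le1/2+\epsilon$. Every other setting agrees with this one to depth $t_0+1$ at $x_0$, and $w_{t_0+1}<1/4$. By (ii),

$$\epsilon<z<1\qquad\text{for every setting.}\tag{4.3}$$

Define the *position* of a control to be the number of coordinates in which its key differs from $k^*$. Controls with position $0$ and index $0$ have $Q=0$. By Eqs. (4.2)-(4.3), the position of $\mu(x_0)$ is therefore always at least $2$.

*Step 4: Setting the switches.* Let

$$\Delta=\frac{5\epsilon}{1-\alpha},\qquad I_{t_0}=\Big[\frac12,\ \frac12+\frac\alpha4\Big].$$

We proceed for $t=t_0+1,\ldots,\bar t$. At the start of round $t$, the switches of depth less than $t-1$ have been set. Let $Z_t$ be the set of values of $z$ over all settings of the remaining switches. These problems agree to depth $t$ at $x_0$, so $Z_t$ has diameter less than $w_t+2\epsilon$. Let $I_t$ be the projection on $I_{t_0}$ of

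$$\big[\min Z_t-2\epsilon,\ \ \max Z_t+\alpha\Delta+\epsilon\big].\tag{4.4}$$

The intervals $I_t$ are nested, and $|I_t|\le w_t+\Delta$. Obtain $f_t$ from the construction of Lemma 4.1. For each control with position $i\ge1$ and index $j$, set its switch of depth $t-1$ up if and only if $h_j<f_t(i)$.

At the end $|I_{\bar t}|\le\Delta$, so the hypothesis of the lemma follows from Eq. (4.1).

*Step 5: The contradiction.* In the final problem, each position $i\ge1$ has the following two properties.

First, there is an index for which $Q(u)<f(i)+\epsilon$. Indeed, take the smallest level $h_j\ge f(i)$. By Lemma 4.1(a), all the switches of such a control are down.

Second, every control with position $i$ satisfies

$$Q(u)\ge f(i)-\alpha\Delta.\tag{4.5}$$

This is clear if $h_j\ge f(i)$. Otherwise, let $t>t_0$ be the first round with $h_j<f_t(i)$, so that $Q(u)\ge h_j+\alpha w_{t-1}$. If $t=t_0+1$, this is at least $1/2+\alpha/4\ge f(i)$. If $t>t_0+1$, then $h_j\ge f_{t-1}(i)$, and Lemma 4.1(a) gives

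$$f(i)\le h_j+\alpha|I_{t-1}|\le Q(u)+\alpha\Delta.$$

Now let $i\ge2$ be the position of $\mu(x_0)$, and apply Lemma 4.1(b).

In its first case, $c_{\bar t}>c_{t_0}$, so Eq. (4.4) gives $c_{\bar t}\le z-2\epsilon$. One agent can then move to a control with position $i-1$ and $Q(u)<f(i-1)+\epsilon\le z-\epsilon$. This contradicts Eq. (4.2).

In its second case, $c'_{\bar t}<c'_{t_0}$, so Eq. (4.4) gives $f(i)\ge c'_{\bar t}\ge z+\alpha\Delta+\epsilon$. Then Eq. (4.5) yields $z\ge z+\epsilon$, which is also impossible. **Q.E.D.**

### *Binary Choices and Randomized Methods*

The bound does not depend on agents having many choices. Replace each agent by $2^a\ge AD$ binary agents, labeled by the strings of $a$ bits. Let the choice of the group be determined by the bitwise sum modulo 2 of the labels of the members that apply 1, as in the Hamming code. One member can change this sum to any value, which is all that Step 2 requires. Taking $A=\lfloor2^a/D\rfloor$ shows that the same exponent is needed for $s=2$ as the number of agents grows.

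Nor does it help to draw a random seed, shared by all states, and then run an $(N,q)$-method. The proof uses costs from a finite set that depends only on $\alpha$ and $\epsilon$, and it remains valid if all problems are restricted to these costs. There are then finitely many problems with states in $\{1,\ldots,n\}$.

Let $q<A^m-1$. For some $n$, every $(N,q)$-method fails on one of these problems, since otherwise König's lemma would produce a method correct for all $n$. Take many disjoint blocks of $n$ states, and place an independent, uniformly random problem in each. Every deterministic method fails on the union with probability arbitrarily close to 1. By averaging, so does a seeded method on some fixed union.

## 5. Lower Bounds for Discounted MDP

Step 2 above used the maximum in $H$ to combine switches of different depths. In an MDP only averaging is available, and we use convexity instead. The resulting bounds are not known to be tight.

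**Proposition 5.1: (Lower Bounds for MDP)** Let $\delta=1-\alpha+\epsilon$, and assume one of the following:

(a) $m\le\alpha/(8\epsilon)$.

(b) $m=2^k$, where $1\le k\le1/(12\sqrt\delta)$.

If $s=2mA$, every correct $(N,q)$-method for MDP has $q\ge A^m-1$, regardless of $N$.

In particular, at accuracy $\epsilon=1-\alpha$, the exponent of $ms$ must be $2^{\Omega(1/\sqrt{1-\alpha})}$.

**Proof:** Suppose that $q<A^m-1$, and define $F$ and $\bar t$ as before. In both cases $\epsilon<1/8$.

A *profile* is a vector $e=(e_0,\ldots,e_{\bar t})$ of multiples of $\epsilon$ in $[0,1]$. It is *attained* by problems $P,P_0,\ldots,P_{\bar t}$ and a state $y$ if $F(P,y)\in[0,1]$ and, for each $t$, the problem $P_t$ agrees with $P$ to depth $t$ at $y$ and

$$F(P_t,y)\ge F(P,y)+e_t.$$

There are finitely many profiles. As in Step 1, after discarding finitely many state numbers we may assume that every attainable profile is attained on arbitrarily many disjoint sets of states. Let $C$ be the convex hull of the attainable profiles. Every $e\in C$ has $e_{\bar t}=0$, and some attainable profile has $e_0>1-\epsilon$.

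Define keys and indices as in Step 2, with $D=2m$. At the new state $x_0$, index $0$ and all unused indices terminate at cost $3/4$. Each other index will be given a *floor* $h\in[1/2,1]$ and a vector $e\in C$.

For a control with such an index, write $e$ as a convex combination of attainable profiles. Move with the corresponding probabilities to disjoint problems attaining them, at cost $h-\alpha F(P,y)$. The control is *left running* if we use the problems $P$, and it is *stopped at $t$* if we use the problems $P_t$. Thus

$$Q(u)=h\ \text{ if it is left running},\qquad Q(u)\ge h+\alpha e_t\ \text{ if it is stopped at }t.\tag{5.1}$$

In each case we will choose $t_0$ so that stopping all controls at $t_0$ makes every Q-factor at least $3/4$. Call this the *default* setting. Hide a key $k^*$ with respect to it as in Step 3, lower its costs by $1/2$, and keep its controls stopped at $t_0$.

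Then $z\ge3/4$ in the default setting. Controls with position $0$ and index $0$ have $Q=1/4$. In every setting we have $z\in[0,1]$, by Eq. (4.2) and the nonnegativity of the Q-factors. We will stop controls only at depths $t\ge t_0$, so all settings agree to depth $t_0+1$ at $x_0$.

*Case (a).* Let $t_0$ be the last depth for which some attainable profile $e$ has $e_{t_0}\ge1/4$. Give index $j=1,\ldots,m$ this profile and the floor $3/4-2j\epsilon$. At position $i\ge1$, leave index $m+1-i$ running, and stop the others at $t_0$.

The least Q-factor at position $i$ then exceeds that at position $i-1$ by at least $2\epsilon$. By Eq. (4.2), $\mu(x_0)$ has position $0$ and $z\le1/4+\epsilon$. Comparison with the default setting gives an attainable profile whose coordinate $t_0+1$ exceeds $1/2-2\epsilon>1/4$, a contradiction.

*Case (b).* For a nonincreasing sequence $v=(v_0,\ldots,v_t)$ with $t\le\bar t$, define

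$$L(v)=\min\{h\mid \text{for some }e\in C,\ \ v_a\le h+e_a\text{ for all }a\le t\}.$$

The function $L$ is convex and monotone in $v$, and $L(v)\le v_0$. Appending entries cannot lower $L$, and appending copies of $L(v)$ does not change it. If $t=\bar t$, then $L(v)\ge v_{\bar t}$.

Appending one entry raises $L$ by at most $\delta$. To see this, place a cost-free transition in front of problems attaining $e$. The new problems attain a profile $e'$ with $e'_0\ge e_0-\delta$ and $e'_{a+1}\ge\alpha e_a-\epsilon\ge e_a-\delta$. Now use $v_{a+1}\le v_a$ and take convex combinations.

We construct a sequence $v^\sigma$ for each binary string $\sigma$ of length at most $k$. Denote its last depth by $t_\sigma$ and its last entry by $h_\sigma$, and let $L_\sigma=L(v^\sigma)$. Put $\eta=\sqrt\delta$.

For the empty string, take the shortest constant sequence $(3/4,\ldots,3/4)$ with $L\ge1/2$, and let $t_0$ be its last depth. Then $1/2\le L_\emptyset\le1/2+\delta$. Obtain $v^{\sigma1}$ by appending copies of $h_\sigma$ to $v^\sigma$ until $L$ first reaches $L_\sigma+\eta$. Obtain $v^{\sigma0}$ by appending the same number of copies of $h_\sigma-\eta$.

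This is possible whenever $h_\sigma-L_\sigma\ge\eta$. That difference starts in $[1/4-\delta,1/4]$ and falls by at most $2\eta+\delta$ in each step. Since $3\eta k\le1/4$, all $k$ steps can be made.

The sequence $v^{\sigma0}$ is a convex combination of $v^{\sigma1}$ and the sequence obtained by appending copies of $L_\sigma$. The weight on the latter is $\eta/(h_\sigma-L_\sigma)\ge4\eta$. Therefore

$$L_{\sigma0}\le L_{\sigma1}-4\eta\,(L_{\sigma1}-L_\sigma)\le L_{\sigma1}-4\delta.\tag{5.2}$$

Use the $2m-2$ nonempty strings as indices. Give index $\sigma$ the floor $L_\sigma+\delta$ and a vector $e\in C$ attaining the minimum in $L(v^\sigma)$. By Eq. (5.1), stopping such a control at $t\le t_\sigma$ gives $Q(u)\ge v^\sigma_t$.

Identify the positions $1,\ldots,m$ with the strings of length $k$, in lexicographic order. We descend the binary tree from the empty string. On arrival at $\sigma$, the controls not yet set are those whose position and index both begin with $\sigma$.

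For each position beginning with $\sigma a$, where $a\in\{0,1\}$, stop at $t_\sigma$ its unset controls whose index does not begin with $\sigma a$. These controls, like the ones set earlier at that position, have $Q\ge h_\sigma$. Let $t'=t_{\sigma0}=t_{\sigma1}$. Let $\theta$ be the largest value of $z$ obtainable by leaving each unset control running or stopping it at a depth $\ge t'$. There are three possibilities:

1. If $\theta\ge h_\sigma$, leave running the unset controls at positions beginning with $\sigma0$. Call these positions *low*, and descend to $\sigma1$.
2. If $h_\sigma-\eta\le\theta<h_\sigma$, stop at $t'$ the unset controls at positions beginning with $\sigma1$. Call these positions *high*, and descend to $\sigma0$.
3. If $\theta<h_\sigma-\eta$, stop all unset controls at $t'$. Call all positions beginning with $\sigma$ high, and finish.

On reaching a string of length $k$, leave the remaining controls running. In the final problem, every Q-factor at a high position exceeds the corresponding $\theta$, and hence exceeds $z$.

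Let $\sigma$ be any visited string. For each $t\le t_\sigma$, some setting agrees with the final one to depth $t$ and has cost at least $v^\sigma_t$ at $x_0$. For $t\le t_0$ it is the default setting, and for larger $t$ it is a setting that attained $\theta$. Rounding the numbers $\max\{v^\sigma_t-z,0\}$ down to multiples of $\epsilon$, and adding zeros, thus gives an attainable profile. It follows that

$$L_\sigma\le z+\epsilon.$$

By Eq. (5.2), each position declared low at $\sigma$ has an index with

$$Q(u)=L_{\sigma0}+\delta\le L_{\sigma1}-3\delta<z-\epsilon.$$

Position $0$ has this property as well, since $z\ge L_\emptyset-\epsilon\ge1/2-\epsilon$. We count it as low.

In increasing order, the positions consist of low ones, then at most one other, then high ones. The position $i$ of $\mu(x_0)$ is not high, so $\max\{i-1,0\}$ is low. One agent can therefore reach a Q-factor less than $z-\epsilon$, contradicting Eq. (4.2). **Q.E.D.**

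## 6. Policies that Use a Shared Coin

Randomization cannot lower the optimal cost. It can, however, greatly reduce the work needed for agent-by-agent optimality.

A *coin policy* $\pi$ consists of two policies $\mu',\mu''$ and probabilities $\lambda(x)$. At every stage, a fresh coin observed by all selects the control $\mu'(x)$ with probability $\lambda(x)$, and $\mu''(x)$ otherwise. The cost $J_\pi$ is the fixed point of

$$T_\pi=\lambda T_{\mu'}+(1-\lambda)T_{\mu''}.$$

A neighbor of $\pi$ is obtained by replacing $\mu'$ and $\mu''$ with neighbors of them, so a deviating agent may use the outcome of the toss.

**Proposition 6.1: (Effect of a Shared Coin)** Let Assumption 1.1 hold, and let $r=\lceil4/((1-\alpha)^2\epsilon)\rceil$. A coin policy with $J_\pi\le J_{\pi'}+\epsilon$ for all neighbors $\pi'$ can be found in $O\big(\frac1{1-\alpha}\ln\frac{4}{(1-\alpha)\epsilon}\big)$ iterations, examining at most $(ms)^r+2rms$ controls per state.

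**Proof:** Let $\tau=1/(1-\alpha)$. Run standard VI from $J^0=0$, with the controls restricted to $B(x,\mu^0(x),r)$. Choose $K$ with $\alpha^K\le\epsilon/(4\tau)$. Then $\|J^{K+1}-J^K\|\le\alpha^K$ and $|H(x,u,J^K)|\le\tau$.

At each state, consider the descent that changes one component at a time, as long as this lowers $H(x,\cdot,J^K)$ by more than $\epsilon/(2\tau)$. It ends after fewer than $r$ changes. Let $\mu'(x)$ be its result when started from $\mu^0(x)$. Let $\mu''(x)$ be its result when started from the minimizer that defines $J^{K+1}(x)$. The first descent stays in the restricted set, so

$$H(x,\mu''(x),J^K)\le J^{K+1}(x)\le H(x,\mu'(x),J^K).$$

We can thus choose $\lambda$ so that $T_\pi J^K=J^{K+1}$. Every neighbor satisfies $T_{\pi'}J^K\ge J^{K+1}-\epsilon/(2\tau)$. Equation (1.1), which applies equally to $T_\pi$ and $T_{\pi'}$, gives $J_\pi-J_{\pi'}\le2\tau\alpha^K+\epsilon/2\le\epsilon$. **Q.E.D.**

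For an MDP at accuracy $\epsilon=1-\alpha$, the exponent is therefore $O((1-\alpha)^{-3})$ with a shared coin, and at least $2^{\Omega(1/\sqrt{1-\alpha})}$ without one.

## 7. Concluding Remarks

Approximate agent-by-agent optimality can be reached at a geometric rate on any state space, with work polynomial in the number of agents and with an error bound of the usual DP form. In the contractive model, the price is a joint search over $\Theta(\epsilon^{-\kappa})$ agents, and no method with bounded lookahead can pay less. This exponent is large unless the discounting is strong, so our algorithm settles a complexity question and is not offered as a practical method for long horizons.

Two questions remain open. For MDP, the exponent lies between the bounds of Props. 3.1 and 5.1, and we have not determined it. Also, our lower bounds concern guarantees that are uniform in the number of states, and the problems they construct may be very large. It would be useful to know the best tradeoff when the number of iterations may grow slowly with the number of states.
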